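# The Minimax Cost of Heterogeneity in Distributed Zeroth-Order Nonconvex Optimization with Communication Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents minimizing an average of smooth nonconvex functions on $\mathbb R^p$, with two function evaluations and one compressed message per agent and iteration. Wang, Yi, Hong, and Liwang proved the rate $\mathcal O(\sqrt{p/(nT)}+n/T)$ for this problem. Their theorem needs $T=\Omega(np+n^3/p)$ iterations and local functions that are bounded below, and its leading coefficient is linear in the heterogeneity. We give an algorithm that needs neither condition. Under their assumptions it attains $\mathcal O(\sqrt{p/(nT)}+(D+\log n)/(\delta T))$ for every $T$, where $D$ is the network diameter and $\delta$ is the compression parameter. Heterogeneity enters the leading coefficient through a square root, and not at all if the noise has bounded variance. We also prove a lower bound for all randomized algorithms in high dimension. At every level of heterogeneity, it matches the sampling cost up to absolute constants and the communication cost up to logarithms.

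## I. Introduction

Many learning and control tasks ask a network of $n$ agents to solve

$$
\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)],\tag{1}
$$

where only agent $i$ can evaluate $F_i$ and gradients are unavailable. For nonconvex $f$, the goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

The usual tool is a two-point gradient estimator [2]. Its variance is proportional to $p\|\nabla f_i(x)\|^2$, which does not vanish at stationary points of $f$. Early distributed analyses therefore assumed bounded or similar local gradients [3], [4]. For noiseless evaluations, variance reduction removes this assumption at a cost of $\mathcal O(p/\epsilon^2)$ evaluations per agent [5]. Among recent two-point methods, [6] has an error floor caused by heterogeneity, and [7] assumes bounded gradients along the iterates. Methods that evaluate one sample at more points [8] use a stronger oracle than the one studied here.

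Compression is better understood for first-order methods. Error feedback handles heterogeneous data [9], [10], and lower bounds are known for compression [11] and for networks [12]. Wang, Yi, Hong, and Liwang [1] treated two-point feedback, general compressors, and heterogeneous data together with their HEDZOC algorithm. Their Theorem 1 is the result we improve.

Several recent lower bounds are related. Xia and Yuan [14] proved that a single agent needs $\Omega(p\epsilon^{-4})$ evaluations; see also [15]. Peng, Tang, and Jia [16] proved an $\Omega(\sqrt n\,\epsilon^{-2})$ gradient bound for individually smooth finite sums. Fazla et al. [17] proved an $\Omega(\epsilon^{-6})$ gradient bound when the variance grows with distance. These results do not determine what heterogeneity costs in (1).

### A. Main Contributions

Let $\ell$ be the smoothness constant, and let $\sigma^2+\eta^2\|\nabla f_i\|^2$ bound the gradient variance. At the initial point, let $\Delta$ bound the global optimality gap, $H\in[\Delta,\infty]$ the average local optimality gap, and $G^2$ the average squared local gradient. Define

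$$
Z^2=\min\Big\{\ell H,\;G^2+\frac{\ell^2\Delta^2}{\epsilon^2}\Big\},\qquad \zeta=\min\Big\{\frac Z\epsilon,\sqrt n\Big\},\qquad V=\sigma^2+\eta^2Z^2,
$$

$$
T_\epsilon=\frac pn\Big(\frac{\ell\Delta V}{\epsilon^4}+\frac{\ell\Delta\zeta}{\epsilon^2}+\zeta^2\Big)+\frac{\ell\Delta D}{\delta\epsilon^2}.\tag{2}
$$

(i) We give an algorithm that uses $\mathcal O(T_\epsilon)$ iterations, apart from logarithms in the communication term (Theorem 1). The local functions may be unbounded below, and the sample gradients need not be Lipschitz.

(ii) Under the assumptions of [1], this improves both the leading coefficient and the lower-order term (Corollary 1). Linear speedup begins at $T=\mathcal O(n(D+\log n)^2/(p\delta^2))$.

(iii) We show that $\Omega(T_\epsilon)$ iterations are necessary (Theorem 2). The single quantity $Z$ thus determines the cost of heterogeneity.

### B. Organization and Notations

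Section II reviews the result of [1], and Section III states the model. Sections IV and V present and analyze the algorithm. Section VI gives the main results, and Section VII concludes. The lower bound is proved in the Appendix.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm otherwise. For a random vector, $[\![X]\!]=(\mathbb E\|X\|^2)^{1/2}$. The standard basis vectors are $\mathbf e_l$. A bar denotes an average over agents. We write $f^*=\inf f$ and $f_i^*=\inf f_i$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Existing Results and Challenges

Theorem 1 of [1] assumes that every $F_i(\cdot,\xi_i)$ is $\ell$-smooth and every $f_i^*$ is finite. It gives

$$
\frac1T\sum_{k<T}\mathbb E\|\nabla f(\bar x_k)\|^2=\mathcal O\Big(\sqrt{\frac p{nT}}\Big)+\mathcal O\Big(\frac nT\Big),\tag{3}
$$

together with a bounded final optimality gap and consensus error $\mathcal O(n/T)$. It requires $T=\Omega(np+n^3/p)$. This threshold and the second term of (3) hide factors that depend on the graph and the compressor. For fixed $\ell$ and $\eta$, the leading coefficient is of order $1+\sigma^2+H$, even when $\eta=0$.

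There are two obstacles to a sharp bound.

First, heterogeneity creates variance both through the random direction and through the sample. Recursive variance reduction addresses the first source. With only two evaluations per sample, however, each recursive correction adds fresh sample noise. We arrange the corrections on a dyadic schedule, with batch sizes that control both sources without a logarithmic loss.

Second, the variance depends on the local gradients along the trajectory, which are not bounded in advance. We bound them by an induction in the spirit of [1], applied simultaneously to the optimality gap and to the distance traveled.

## III. Problem Formulation

All agents start from a common point $x_0$. In one iteration, agent $i$ obtains the values of $F_i(\cdot,\xi_i)$ at two points of its choice, for a fresh independent sample $\xi_i$ that it does not observe. It then sends one compressed vector $\mathcal C(u)$ to its neighbors; silence corresponds to $u=0$. Its choices may depend on its own history and on shared randomness. HEDZOC uses these same resources.

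**Assumption 1.** The graph has $n\ge2$ nodes, is undirected and connected, and has diameter at most the integer $D$.

**Assumption 2.** For some $r>0$ and $\delta\in(0,1]$, $\mathbb E\|\mathcal C(u)/r-u\|^2\le(1-\delta)\|u\|^2$ for all $u$. Each call uses fresh randomness.

We replace $\mathcal C$ by $\mathcal C/r$ and take $r=1$.

**Assumption 3.** Each $f_i$ is $\ell$-smooth. Each $F_i(\cdot,\xi_i)$ is continuously differentiable, and $\mathbb E\nabla F_i(x,\xi_i)=\nabla f_i(x)$.

**Assumption 4.** For all $i$ and $x$, $\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2+\eta^2\|\nabla f_i(x)\|^2$.

**Assumption 5.** For finite $\Delta>0$ and $G\ge0$, and for $H\in[\Delta,\infty]$,

$$
f(x_0)-f^*\le\Delta,\qquad \frac1n\sum_i\big(f_i(x_0)-f_i^*\big)\le H,\qquad \frac1n\sum_i\|\nabla f_i(x_0)\|^2\le G^2 .
$$

**Remark 1.** Assumptions 1, 2, and 4 are those of [1], and Assumption 3 is weaker than the smoothness assumed there. Since $H=\infty$ is allowed, Assumption 5 only requires $f^*>-\infty$. When $\Delta$ and $H$ take their exact values, the heterogeneity constant $\check\sigma_2^2$ of [1] equals $2\ell(H-\Delta)$.

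## IV. Algorithm Design

### A. Gradient Estimation

We use Gupal's finite difference [18]. To *probe* coordinate $l$ at $x$, agent $i$ draws $w$ uniformly from $[-\frac12,\frac12]^p$. Let $w^\pm$ be $w$ with its $l$-th entry replaced by $\pm\frac12$. In one iteration the agent computes

$$
d_{i,l}(x)=\frac{F_i(x+\mu w^+,\xi_i)-F_i(x+\mu w^-,\xi_i)}{\mu}.
$$

If $b<p$, a *$b$-list* consists of $b$ independent uniform coordinates. If $b\ge p$, it contains every coordinate $\lceil b/p\rceil$ times. Its length $b'$ is at most $2b$. For a list $l_1,\dots,l_{b'}$, set

$$
\hat g_i(x)=\frac p{b'}\sum_{t=1}^{b'}d_{i,l_t}(x)\,\mathbf e_{l_t},
$$

with fresh randomness in every probe. We combine these estimates dyadically, as in nested and tree-based variance reduction [19], [20]. Unlike in those methods, no sample is shared between two gradient estimates.

### B. Compressed Communication

We combine relaying on a spanning tree [13] with repeated compression of a residual [11]. Fix a breadth-first tree rooted at agent 1. Agent $i$ stores a model $x_i$ and two buffers $u_i^\uparrow,u_i^\downarrow$.

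A *block* lasts $\lceil4/\delta\rceil$ iterations. To transmit a buffer $u$, an agent sends $q=\mathcal C(u)$ and sets $u\leftarrow u-q$ in each iteration of the block. Received vectors are added at the end of the block.

- In an *upward block*, each non-root agent transmits $u_i^\uparrow$. Each agent adds what its children sent to $u_i^\uparrow$.
- In a *downward block*, each agent transmits $u_i^\downarrow$. Each non-root agent adds what its parent sent to both $x_i$ and $u_i^\downarrow$.

A *$\vartheta$-flush* consists of $2D+\lceil\log_2(1/\vartheta)\rceil$ consecutive blocks in one direction.

### C. The Algorithm

Let $0<\epsilon^2\le\ell\Delta$. Then $Z^2\ge\ell\Delta\ge\epsilon^2$, so $\zeta\ge1$. Set

$$
K=\Big\lceil\frac{\ell\Delta}{\epsilon^2}\Big\rceil,\quad J=\lceil\log_2\zeta\rceil,\quad \mu=\frac{\epsilon}{4(1+\eta)\ell\sqrt p},\quad \theta=\frac1{20\sqrt n},\quad A=2^{12},
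$$

$$
b_j=\Big\lceil\frac{Ap}n\Big(\frac{2^{j/2}V}{\epsilon^2}+2^{(3j+J)/2}\Big)\Big\rceil\quad(0\le j<J),\qquad b_J=\Big\lceil\frac{Ap}n\Big(\frac V{\epsilon^2}+4^J\Big)\Big\rceil.\tag{4}
$$

Put $\theta_0=\theta\epsilon/(G+\epsilon)$ and $\theta_k=\theta$ for $k\ge1$. The *level* of epoch $k$ is the largest $j\le J$ such that $2^j$ divides $k$. In particular, epoch $0$ has level $J$.

**Algorithm 1.** Initialize $x_i=x_0$ and $u_i^\uparrow=u_i^\downarrow=g_{i,-1}=0$. For each epoch $k=0,\dots,K-1$, let $j$ be its level and let $x_{i,k}$ be the current model of agent $i$.

1. Each agent independently draws a $b_j$-list. If $j=J$, it sets $g_{i,k}=\hat g_i(x_{i,k})$. Otherwise it uses this list at two points and sets
$$g_{i,k}=g_{i,k-2^j}+\hat g_i(x_{i,k})-\hat g_i(x_{i,k-2^j}).$$
2. Each agent adds $g_{i,k}-g_{i,k-1}$ to $u_i^\uparrow$. The network performs an upward $\theta_k$-flush.
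3. The root sets $v_k=u_1^\uparrow/n$ and adds $-v_k/(2\ell)$ to both $x_1$ and $u_1^\downarrow$.
4. The network performs a downward $\theta$-flush.

Each agent needs only the latest pair $(x_{i,k},g_{i,k})$ of each level, so it stores $\mathcal O(\log n)$ vectors.

## V. Preliminary Convergence Analysis

Assumptions 1–5 hold throughout this section. Write

$$z_k=x_{1,k},\qquad s_k=[\![z_{k+1}-z_k]\!],\qquad S_M=\sum_{k<M}s_k^2 .$$

All second moments below are finite, by induction over the epochs.

### A. Estimation and Compression Errors

Let $g_i^\mu(x)=\mathbb E_w\nabla f_i(x+\mu w)$ and $\mathcal V_i(x)=\sigma^2+2\eta^2\|\nabla f_i(x)\|^2+\epsilon^2$.

**Lemma 1.** The map $g_i^\mu$ is $\ell$-Lipschitz, and $\|g_i^\mu(x)-\nabla f_i(x)\|\le\epsilon/8$. For a $b$-list, $\mathbb E\hat g_i(x)=g_i^\mu(x)$, and the total variances satisfy

$$
\operatorname{Var}\hat g_i(x)\le\frac pb\big(\mathcal V_i(x)+\mathbf 1_{\{b<p\}}\|g_i^\mu(x)\|^2\big),\tag{5}
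$$

$$
\operatorname{Var}\big(\hat g_i(x)-\hat g_i(x')\big)\le\frac pb\big(\mathcal V_i(x)+\mathcal V_i(x')+\ell^2\|x-x'\|^2\big).\tag{6}
$$

*Proof.* Put $\beta=\ell\mu\sqrt p/2=\epsilon/(8(1+\eta))$. Smoothness gives the Lipschitz property and $\|\nabla f_i(x+\mu w)-\nabla f_i(x)\|\le\beta$.

By the fundamental theorem of calculus, $d_{i,l}(x)$ is the average of $\partial_lF_i(x+\mu w,\xi_i)$ over the $l$-th entry of $w$. Its mean is therefore $[g_i^\mu(x)]_l$. By Jensen's inequality and Assumption 4,

$$
\sum_l\operatorname{Var}d_{i,l}(x)\le\mathbb E\|\nabla F_i(x+\mu w,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2+2\eta^2\big(\|\nabla f_i(x)\|^2+\beta^2\big)+\beta^2\le\mathcal V_i(x).
$$

Let $Y_l$ be either $d_{i,l}(x)$ or the difference $d_{i,l}(x)-d_{i,l}(x')$ of independent probes. If $b\ge p$, the corresponding estimator has variance $\sum_l\operatorname{Var}Y_l/\lceil b/p\rceil$. If $b<p$, it is an average of $b$ independent vectors, each with second moment $p\sum_l\big(\operatorname{Var}Y_l+(\mathbb EY_l)^2\big)$. Both bounds follow. ∎

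Let $a_k$ be the maximum over $i$ of $\sum_{i'}[\![u_{i'}^\downarrow]\!]$ at the start of epoch $k$, where $i'$ runs over the proper ancestors of $i$. Let $c_k=\frac1n\sum_{i\ne1}[\![u_i^\uparrow]\!]$ after step 2 of epoch $k$. Thus $a_0=0$, and we put $c_{-1}=0$.

**Lemma 2.** We have $[\![x_{i,k}-z_k]\!]\le a_k$ and $[\![v_k-\bar g_k]\!]\le c_k$. Moreover,

$$
a_{k+1}\le\theta(a_k+s_k),\qquad c_k\le\theta_k\Big(c_{k-1}+\frac1n\sum_i[\![g_{i,k}-g_{i,k-1}]\!]\Big).\tag{7}
$$

*Proof.* Between blocks, $x_{i'}-x_i=u_{i'}^\downarrow$ whenever $i'$ is the parent of $i$. After step 2, $\sum_iu_i^\uparrow=\sum_ig_{i,k}$. These identities give the first two claims.

Since $(1-\delta)^{\lceil4/\delta\rceil}\le1/25$, transmitting $u$ leaves a remainder whose norm $[\![\cdot]\!]$ is at most $[\![u]\!]/5$. The total sent has norm at most $6[\![u]\!]/5$.

Consider $P=\sum_{i\ne1}4^{\operatorname{depth}(i)}[\![u_i^\uparrow]\!]$. An upward block multiplies $P$ by at most $\frac15+\frac65\cdot\frac14=\frac12$. The weights lie in $[1,4^D]$, so a $\vartheta$-flush multiplies the unweighted sum by at most $\vartheta$.

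For a downward flush, fix $i$ and apply the same argument to its proper ancestors $i'$, with weights $4^{\operatorname{dist}(i',i)}$. The triangle inequality then gives (7). ∎

Put $t_k=s_k+a_k+a_{k+1}$, so that $[\![x_{i,k+1}-x_{i,k}]\!]\le t_k$. From (7) and Minkowski's inequality,

$$
\Big(\sum_{k\le M}a_k^2\Big)^{1/2}\le2\theta\sqrt{S_M},\qquad \Big(\sum_{k<M}t_k^2\Big)^{1/2}\le2\sqrt{S_M}.\tag{8}
$$

**Lemma 3.** Let $1\le M\le K$, and suppose that

$$
\frac1n\sum_i[\![\nabla f_i(x_{i,k})]\!]^2\le12Z^2\quad\text{for all }k<M.\tag{9}
$$

Then $\sum_{k<M}[\![v_k-\nabla f(z_k)]\!]^2\le Q^2$, where $Q=(M\epsilon^2+\ell^2S_M)^{1/2}$.

*Proof.* Let $e_{i,k}=g_{i,k}-g_i^\mu(x_{i,k})$. Let $m_{i,k}$ be the centered error of the estimate, or difference of estimates, computed in epoch $k$. Then $e_{i,k}=m_{i,k}$ at level $J$, and $e_{i,k}=e_{i,k-2^j}+m_{i,k}$ at level $j<J$.

Given the past, the $m_{i,k}$ have mean zero and are independent across agents. They are therefore pairwise orthogonal over both indices. With $E_k=[\![\bar e_k]\!]$, we get

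$$E_k^2=\frac1{n^2}\sum_i[\![e_{i,k}]\!]^2,\qquad \frac1n\sum_i[\![e_{i,k}]\!]\le\sqrt n\,E_k .$$

Passing from $k$ to $k-2^j$ clears the lowest nonzero binary digit of $k$. Hence each $e_{i,k}$ contains at most one fresh error from each level, and a fresh error of level $j$ occurs in at most $2^j$ epochs. We bound the three contributions of (5) and (6) to $\sum_{k<M}E_k^2$.

*(i) Sample noise.* By (9), the $\mathcal V_i$ terms of one fresh error have expectation at most $48(V+\epsilon^2)$ on average over the agents. By (4),

$$\sum_{j=0}^J\frac{p(V+\epsilon^2)}{nb_j}\le\frac{\epsilon^2}A\Big(1+\sum_{j\ge0}2^{-j/2}\Big)\le\frac{4.5\,\epsilon^2}A .$$

The contribution is at most $216M\epsilon^2/A$.

*(ii) The indicator term in (5).* If $b_J<p$, then $\zeta<\sqrt n$, so $Z=\zeta\epsilon\le2^J\epsilon$. Also $\frac1n\sum_i[\![g_i^\mu(x_{i,k})]\!]^2\le13Z^2$. The contribution is at most $13MZ^2p/(nb_J)\le13M\epsilon^2/A$.

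*(iii) Movement.* At level $j<J$,

$$[\![x_{i,k}-x_{i,k-2^j}]\!]^2\le2^j\sum_{k'=k-2^j}^{k-1}t_{k'}^2 .$$

These ranges are disjoint for distinct epochs of level $j$. By (8), the contribution is at most

$$4\ell^2S_M\sum_{j<J}\frac{4^jp}{nb_j}\le\frac{4\ell^2S_M}A\sum_{j<J}2^{(j-J)/2}\le\frac{10\,\ell^2S_M}A .$$

Together, $\sum_{k<M}E_k^2\le229Q^2/A\le Q^2/16$.

Next, (7) gives $c_0\le\theta(\epsilon+\sqrt nE_0)$ and, for $k\ge1$,

$$c_k\le\theta\big(c_{k-1}+\sqrt n(E_k+E_{k-1})+\ell t_{k-1}\big).$$

Therefore

$$\Big(\sum_{k<M}c_k^2\Big)^{1/2}\le2\theta\Big(\epsilon+\frac{\sqrt n\,Q}2+2\ell\sqrt{S_M}\Big)\le7\theta\sqrt n\,Q=0.35\,Q .$$

Finally, $[\![v_k-\nabla f(z_k)]\!]\le c_k+E_k+\epsilon/8+\ell a_k$. By Minkowski's inequality, the Euclidean norm of this sequence over $k<M$ is at most $(0.35+0.25+0.125+0.1)Q\le Q$. ∎

### B. Bound on the Local Gradients

We now show that (9) holds along the whole run.

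**Lemma 4.** For $0\le M\le K$,

$$
4\ell\,\mathbb E[f(z_M)-f(x_0)]+\sum_{k<M}[\![\nabla f(z_k)]\!]^2+\ell^2S_M\le M\epsilon^2.\tag{10}
$$

*Proof.* The case $M=0$ is trivial. Suppose that (10) holds at every index $k<M$. Since $k\epsilon^2\le\ell\Delta$ and $f\ge f(x_0)-\Delta$,

$$\mathbb Ef(z_k)-f(x_0)\le\Delta/4,\qquad \ell^2S_k\le5\ell\Delta .$$

If $H<\infty$, the first bound and the standard inequality $\|\nabla f_i\|^2\le2\ell(f_i-f_i^*)$ give

$$\frac1n\sum_i[\![\nabla f_i(z_k)]\!]^2\le2\ell(H+\Delta/4).$$

The second bound gives $\ell^2[\![z_k-x_0]\!]^2\le k\ell^2S_k\le5\ell^2\Delta^2/\epsilon^2$. Hence, for any $H$,

$$\frac1n\sum_i[\![\nabla f_i(z_k)]\!]^2\le2G^2+10\ell^2\Delta^2/\epsilon^2 .$$

This average is thus at most $10Z^2$. By (8), $\ell a_k\le2\theta\sqrt{5\ell\Delta}\le Z/4$. Since $(\sqrt{10}+1/4)^2<12$, condition (9) holds.

Smoothness and $z_{k+1}=z_k-v_k/(2\ell)$ give

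$$4\ell\big(f(z_{k+1})-f(z_k)\big)+\|\nabla f(z_k)\|^2+2\ell^2\|z_{k+1}-z_k\|^2\le\|v_k-\nabla f(z_k)\|^2 .$$

Taking expectations, summing over $k<M$, and applying Lemma 3 proves (10). ∎

## VI. Main Results

### A. Convergence under Arbitrary Heterogeneity

**Theorem 1.** Under Assumptions 1–5, let $0<\epsilon^2\le\ell\Delta$. Algorithm 1 uses at most

$$
C\Big(T_\epsilon+\frac{\ell\Delta\log n}{\delta\epsilon^2}+\frac{\log(1+G/\epsilon)}\delta\Big)\tag{11}
$$

iterations, and

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2\le6\epsilon^2,\qquad \mathbb Ef(\bar x_K)-f^*\le4\Delta .
$$

Both bounds also hold for each agent's own iterates. If the last flush is extended by $t\ge0$ blocks, then

$$\frac1n\sum_i\mathbb E\|x_{i,K}-\bar x_K\|^2\le4^{-t}\Delta/\ell .$$

*Proof.* By (10),

$$\sum_{k<K}[\![\nabla f(z_k)]\!]^2+\ell^2S_K\le5K\epsilon^2\le10\ell\Delta .$$

Let $y_k$ be $\bar x_k$ or $x_{i,k}$, so that $[\![y_k-z_k]\!]\le a_k$. By (8) and the Cauchy–Schwarz inequality,

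$$\sum_{k<K}[\![\nabla f(y_k)]\!]^2\le(1+4\theta^2)\,5K\epsilon^2\le6K\epsilon^2 .$$

Extending the last flush by $t$ blocks makes it a $2^{-t}\theta$-flush. Thus $a_K^2\le4^{-t}\cdot4\theta^2S_K\le4^{-t}\Delta/\ell$, which bounds the consensus error.

Smoothness gives $f(y)-f^*\le2(f(z)-f^*)+\ell\|y-z\|^2$. By (10), $\mathbb Ef(z_K)-f^*\le3\Delta/2$. The bound $4\Delta$ follows.

It remains to count iterations. An epoch of level $j$ uses at most $4b_j$ probes per agent, and at most $K2^{-j}$ nonzero epochs have that level. Since $2^J<2\zeta$, probing takes at most

$$4b_J+4K\sum_{j=0}^J2^{-j}b_j\le C\Big(K+\frac pn\Big(\frac{KV}{\epsilon^2}+K\zeta+\zeta^2\Big)\Big)$$

iterations. The flushes take at most $C\delta^{-1}\big(K(D+\log n)+\log(1+G/\epsilon)\big)$ iterations. This proves (11). ∎

Like (3), Theorem 1 bounds the expected squared gradient at a randomly selected iterate. The next statement permits a direct comparison.

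**Corollary 1.** Under Assumptions 1–5, suppose that $H<\infty$, as in [1]. For every $T\ge1$, put $s=p/(nT)$. Within $T$ iterations one obtains $\hat x$ with

$$
\mathbb E\|\nabla f(\hat x)\|^2\le C\Big(\sqrt{\ell\Delta(\sigma^2+\eta^2\ell H)\,s}+\ell(\Delta^2H)^{1/3}s^{2/3}+\ell Hs+\frac{\ell\Delta\big(D+\log(nH/\Delta)\big)}{\delta T}\Big).\tag{12}
$$

*Proof.* Let $\epsilon^2$ be a large constant multiple of the expression in parentheses. If $\epsilon^2>\ell\Delta$, return $x_0$, for which $\|\nabla f(x_0)\|^2\le2\ell\Delta$.

Otherwise, run Algorithm 1 with the valid choice $G^2=2\ell H$, and return the iterate of a uniformly random epoch. We have $Z^2\le\ell H$, $\zeta\le\sqrt{\ell H}/\epsilon$, and

$$\log(1+G/\epsilon)\le C(\ell\Delta/\epsilon^2)\log(2H/\Delta).$$

Each term of (11) is therefore at most a small fraction of $T$. ∎

**Remark 2.** Fix $\ell,\Delta,H,\sigma,\eta$, as in [1]. Then (12), with the trivial bound $2\ell\Delta$ when $s>1$, gives

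$$\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\Big(\sqrt{\frac p{nT}}+\frac{D+\log n}{\delta T}\Big)\quad\text{for all }T,$$

with no hidden dependence on the graph or the compressor. For fixed $\delta$ and logarithmic diameter, linear speedup starts at $T=\mathcal O(n\log^2n/p)$, whereas (3) requires $T=\Omega(np+n^3/p)$. The leading coefficient grows like $\eta\sqrt H$ rather than $H$. Doubling the run makes the consensus error exponentially small in $\delta T$, rather than $\mathcal O(n/T)$.

**Remark 3.** These gains come from a different algorithm. Algorithm 1 uses a spanning tree, a common initial point, and bounds on the problem parameters. We make no new claim about HEDZOC itself.

### B. Matching Lower Bound

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $n\ge3$, $2\le D<n$, $\delta\in(0,1]$, $\sigma,\eta\ge0$, and $\Delta\le H\le\infty$. Suppose that

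$$
\epsilon^2\le c\min\{\ell\Delta,G^2\},\qquad p\ge C\frac{\ell\Delta}{\epsilon^2}\log(nT_\epsilon).\tag{13}
$$

Then there are a graph and a compressor satisfying Assumptions 1 and 2 on which every algorithm with $T\le cT_\epsilon$ iterations has $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon^2$ for some instance satisfying Assumptions 3–5. The output $\hat x$ may depend on the histories of all agents.

In these instances every $f_i$ is bounded below. If $\eta\le1$, every sample function is also $\ell$-smooth, so all assumptions of [1, Theorem 1] on the problem hold.

*Proof.* See the Appendix. ∎

**Remark 4.** Under (13), the minimax complexity is $\Theta(T_\epsilon)$ whenever $\log n=\mathcal O(D)$ and $\log(G/\epsilon)=\mathcal O(D\ell\Delta/\epsilon^2)$. Only the communication term uses a particular graph and compressor; other pairs may be cheaper.

**Remark 5.** Let $\ell,\Delta,G$ be of order one. The sampling part of (2) then shows three effects.

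- *Without noise*, it is of order
$$\min\Big\{\frac p{n\epsilon^4},\ \frac{p\sqrt H}{n\epsilon^3},\ \frac p{\sqrt n\,\epsilon^2}\Big\}.$$
The last branch already improves the $\mathcal O(p/\epsilon^2)$ bound of [5] by a factor $\sqrt n$.
- *With bounded variance* ($\eta=0$), the leading term $p\sigma^2/(n\epsilon^4)$ is independent of heterogeneity, even if $H=\infty$.
- *With state-dependent variance*, heterogeneity adds $\eta^2p\min\{H\epsilon^{-4},\epsilon^{-6}\}/n$. Without a bound on $H$, the best rate in high dimension is therefore $(p/(nT))^{1/3}$. The local lower bounds assumed in [1] are thus needed for the exponent $1/2$ exactly when $\eta>0$.

## VII. Conclusions

We determined the sampling cost of heterogeneous distributed optimization with two-point feedback, up to absolute constants in high dimension. One algorithm attains this cost on every connected graph and with every compressor of bounded relative error. The two logarithmic communication terms in (11) are not matched by our lower bound. Low dimensions and the Polyak–Łojasiewicz setting of [1] are left open.

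## Appendix: Proof of Theorem 2

Notation introduced here is local to the Appendix. We use a hidden chain in the tradition of [22]. As in Xia and Yuan [14], each link is unlocked by locating a hidden vector in a separate workspace. Splitting a chain between distant agents follows [12], and Cases 2 and 4 below have first-order counterparts in [16] and [17]. Our construction has smooth samples and a tunable level of heterogeneity, which yields the dependence on $Z$.

### A. Technical Preliminaries

We use the following consequence of [21, Theorem II.13]. If $m\ge64N$, all singular values of an $m\times N$ matrix with independent $\mathcal N(0,1/m)$ entries lie in $[3/4,5/4]$ with probability at least $1-2e^{-m/128}$.

**Lemma 5.** Let $u\sim\mathcal N(0,I_m/m)$, and let $g_1,g_2,\dots$ be standard Gaussian vectors, all independent. Consider $q$ observations

$$Y_t=\langle a_t,u\rangle+\langle c_t,g_{\iota(t)}\rangle,$$

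where the indices $\iota(t)$ are fixed and $(a_t,c_t)$ is a function of earlier observations. Suppose that, within each group of observations sharing an index,

$$\Big\|\sum_t\alpha_ta_t\Big\|^2\le\Gamma\Big\|\sum_t\alpha_tc_t\Big\|^2\quad\text{for all real }\alpha_t .$$

If $q\Gamma\le m^2/2$, then every function $x$ of the observations satisfies $\mathbb P(\|x-u\|\le1/2)\le e^{-m/25}$. This includes the case $q=0$.

*Proof.* Subtract from each observation a linear combination of earlier ones in its group, so that the $c_t$ within each group become orthogonal. This preserves the information, and the new vectors satisfy $\|a_t\|^2\le\Gamma\|c_t\|^2$. Discard observations with $c_t=0$, which are identically zero.

Given $u$ and the past, each remaining noise term has law $\mathcal N(0,\|c_t\|^2)$. By Bayes' rule, the posterior of $u$ is Gaussian with covariance

$$\Sigma=(mI+B)^{-1},\qquad B=\sum_t\frac{a_ta_t^\top}{\|c_t\|^2},\qquad \operatorname{tr}B\le m^2/2 .$$

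The eigenvalues of $m\Sigma$ lie in $(0,1]$ and sum to at least $m-\operatorname{tr}B/m\ge m/2$. Since $1+t\ge2^t$ on $[0,1]$,

$$\mathbb E\big[e^{-m\|x-u\|^2/2}\mid Y\big]\le\det(I+m\Sigma)^{-1/2}\le2^{-m/4}.$$

Markov's inequality gives the bound $e^{m/8}2^{-m/4}\le e^{-m/25}$. ∎

### B. The Hard Functions

Fix an integer $2\le N\le\ell\Delta/\epsilon^2$ and a number $0\le\tau\le\sqrt n/10$. Fix two families of weights $\omega_i,\omega_i'\in[0,5]$, each with average one. Put $m'=\lfloor p/(2N)\rfloor$ and $m=p-Nm'\ge p/2$. Write

$$z=(x,y_1,\dots,y_N)\in\mathbb R^m\times(\mathbb R^{m'})^N .$$

By (13), $m'$ exceeds a large multiple of $\log(nT_\epsilon)$. Also $m\ge Nm'$ and $N\le T_\epsilon$.

Independently draw vectors $v_1,\dots,v_N\sim\mathcal N(0,I_{m'}/m')$ and $m\times N$ matrices $U,W_1,\dots,W_n$ with $\mathcal N(0,1/m)$ entries. Denote the columns of $U$ and $W_i$ by $u_k$ and $w_{i,k}$.

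Let $\mathcal E$ be the event that all $\|v_k\|\le5/4$ and that all singular values of $U$, of each $W_i$, and of $\sqrt n\,\bar W$ lie in $[3/4,5/4]$. Then $\mathbb P(\mathcal E)\ge9/10$. On $\mathcal E$, distinct $u_k$ are more than $1$ apart, and $\|\tau\bar W\|\le1/8$.

Fix three smooth scalar functions:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\chi'|\le2$.
- $\lambda$ is nondecreasing, constant on $[0,1/16]$, zero on $[1/2,\infty)$, and has $\lambda'\ge1$ on $[1/8,1/4]$.
- $\phi$ is nondecreasing, zero on $[0,1/16]$, constant on $[5,\infty)$, and has $\phi'\ge1$ on $[1/8,4]$.

In any dimension, let $\rho(x)=\chi(\|x\|/10)x$. Then $\|\rho\|\le20$, $\|\mathrm D\rho\|\le5$, and $\|\mathrm D^2\rho\|\le C$. Define

$$r_k=\|y_k-v_k\|,\quad \Psi_k=\chi(8r_k),\quad A_k=\chi(4\|x-u_k\|),\quad \pi=(\Psi_k-\Psi_{k+1})_{k=1}^N,$$

with $A_0=1$ and $\Psi_{N+1}=0$. Set

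$$
\begin{aligned}
h_i(z)={}&\tfrac12\|x\|^2+\sum_{k=1}^N(\|y_k\|-2)_+^2+\sum_{k=1}^N\Big[\Lambda\lambda(r_k)+\kappa(\omega_iA_{k-1}+\Psi_{k+1})\phi(r_k)\Big]\\
&-\big\langle\rho(x),(\omega_i'U+\tau W_i)\rho(\pi)\big\rangle .
\end{aligned}
$$

Informally, locating $v_k$ exposes linear measurements of $u_k$, and locating $u_k$ exposes $v_{k+1}$.

Let $R_0=C_1\sqrt N$, and define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{1,(t-R_0+1)_+\}$. The hard functions are

$$\tilde f_i(z)=\varphi(\|z\|)+\chi(\|z\|/R_0)\big(h_i(z)-C_2N\big).$$

Write $h$ and $\tilde f$ for the averages over $i$.

**Lemma 6.** The absolute constants $\kappa\in(0,1/16]$, $\Lambda$, $C_1$, and $C_2$ can be chosen so that the following hold on $\mathcal E$.

(a) Each $\tilde f_i$ is $C(1+\tau)$-smooth, with $\|\nabla\tilde f_i\|\le C(\sqrt N+\tau)$ and $|\tilde f_i(z)-\varphi(\|z\|)|\le C(N+\tau)$. The average $\tilde f$ satisfies these bounds with $\tau$ replaced by $0$.

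(b) If $r_N>1/2$, then $\|\nabla\tilde f(z)\|\ge\kappa$.

*Proof.* (a) Let $\Omega(z)=\frac12\|x\|^2+\sum_k(\|y_k\|-2)_+^2$, which is $2$-smooth. In $h_i-\Omega$, the terms that involve only $y$ have a block-tridiagonal Hessian with bounded blocks. The gates $A_k$ with $k\ge1$ have disjoint supports. The maps $x\mapsto\rho(x)$ and $y\mapsto\rho(\pi)$ are bounded, as are their first two derivatives.

Hence the value, gradient, and Hessian of $h_i-\Omega$ are bounded by $C(N+\tau)$, $C(\sqrt N+\tau)$, and $C(1+\tau)$, respectively. The cutoff is supported in $\|z\|\le2R_0$, and its first two derivatives are bounded by $C/R_0$ and $C/R_0^2$. The product rule gives (a). For the average, use $\|U+\tau\bar W\|\le11/8$.

(b) Choose $\kappa\le1/16$ with $8\kappa\sup\phi\le1/16$. We first prove the claim for $h$. Suppose that $r_N>1/2$ and $\|\nabla h(z)\|<\kappa$. For $r_k>0$, the derivative of $h$ in the direction $(y_k-v_k)/r_k$ is

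$$
\partial_k\Omega+\Lambda\lambda'(r_k)+\kappa(A_{k-1}+\Psi_{k+1})\phi'(r_k)+8\chi'(8r_k)\frac{\partial h}{\partial\Psi_k}.\tag{14}
$$

Since $\|v_k\|\le5/4$,

$$\partial_k\Omega\ge2(\|y_k\|-2)_+\,\frac{\|y_k\|-5/4}{\|y_k\|+5/4}.$$

This is nonnegative, and it is at least $1/2$ when $r_k>4$. The second and third terms of (14) are also nonnegative. The last term vanishes outside $[1/8,1/4]$ and is bounded by an absolute constant independent of $\Lambda$.

Take $\Lambda$ to be that constant plus one. Then no $r_k$ lies in $[1/8,1/4]$, so every $\Psi_k$ is $0$ or $1$. If $\Psi_k=0$, then (14) forces $A_{k-1}+\Psi_{k+1}<1$. Thus $\Psi_1=1$, and $\Psi_k=0$ implies $\Psi_{k+1}=0$. Since $\Psi_N=0$, there is $k<N$ with $\pi=\mathbf e_k$ and $A_k<1$.

The gates contribute at most $1/16$ to $\|\nabla_xh\|$. Therefore

$$\big\|x-\mathrm D\rho(x)(u_k+\tau\bar w_k)\big\|\le1/8 .$$

This gives $\|x\|\le7$, so $\mathrm D\rho(x)=I$ and $\|x-u_k\|\le1/4$. Hence $A_k=1$, a contradiction.

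It remains to account for the cutoff. Since $\langle\nabla\Omega(z),z\rangle\ge\|z\|^2-4N$, a large $C_1\ge2$ makes the radial derivative of $h$ at least $1$ for $\|z\|\ge R_0/2$. Choose $C_2$ so that $h\le C_2N$ for $\|z\|\le2R_0$. For $\|z\|\ge R_0/2$, the radial derivative of $\tilde f$ is then at least

$$\varphi'(\|z\|)+\chi(\|z\|/R_0)\ge1 .$$

For $\|z\|<R_0/2$, we have $\nabla\tilde f=\nabla h$. ∎

Consider a starting point with $\|z_0\|\ge2R_0$. All local gradients there have norm $1$. By (a), the global gap is at most $\|z_0\|+CN$, and each local gap is at most $\|z_0\|+C(N+\tau)$.

### C. Reduction to One Stage

We use oracles of the form

$$
\tilde F_i(z,\xi)=\tilde f_i(z)+t_i(z)+\nu\langle\xi,\Phi(z)\rangle\mathbf 1_{\{\|\xi\|\le2\}},\qquad \xi\sim\mathcal N\big(0,I_{p+1}/(p+1)\big),\tag{15}
$$

where $t_i$ and $\Phi$ are deterministic and $\sum_it_i=0$. The noise has mean zero by symmetry.

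Define $\tilde f_i^{(k)}$ from $\tilde f_i$ by replacing $\Psi_j$ and $\lambda(r_j)$ by zero for $j>k$, and $A_j$ by zero for $j\ge k$. This function involves no hidden vector with index above $k$. It involves the $k$-th columns only through the term

$$
\langle a_k(z),\,\omega_i'u_k+\tau w_{i,k}\rangle,\qquad a_k(z)=-\chi(\|z\|/R_0)\,[\rho(\pi)]_k\,\rho(x),\tag{16}
$$

where $\pi$ is computed after the replacement. The map $a_k$ is determined by $v_1,\dots,v_k$. For all values of these vectors, it is bounded by $C$, is $C$-Lipschitz, and vanishes for $\|z\|\ge2R_0$.

Divide time into consecutive *stages* $1,\dots,N-1$, with boundaries that depend at most on the compressor's randomness. In the *surrogate run*, queries in stage $k$ are answered by (15) with $\tilde f_i^{(k)}$ in place of $\tilde f_i$ and without the indicator.

**Lemma 7.** Let $T\le T_\epsilon$, and suppose that the stages cover the first $T$ iterations with probability at least $9/10$. Suppose also that the surrogate run satisfies the following condition.

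> $(*)$ Given the stage boundaries, each query made in stage $k$ by an agent with $\omega_i\ne0$ has $\|x-u_k\|\le1/2$ with probability at most $e^{-m/25}$.

Then, for some realization of the hidden vectors in $\mathcal E$, the output of the true run satisfies $\mathbb E\|\nabla\tilde f(\hat z)\|^2\ge\kappa^2/2$.

*Proof.* Call a query of agent $i$ in stage $k$ *early* if $r_j\le1/2$ for some $j>k$, or if $\omega_i\ne0$ and $\|x-u_j\|\le1/2$ for some $j\ge k$. At all other queries, $\tilde f_i^{(k)}=\tilde f_i$.

Condition on stage boundaries that cover $T$ iterations. The surrogate history through stage $k$ is independent of $u_j$ and $v_j$ for $j>k$. The surrogate output is independent of $v_N$. By $(*)$ and Lemma 5 with $q=0$, the probability of an early query or of an output with $r_N\le1/2$ is at most

$$2N(2nT+1)e^{-m'/25}\le1/10 .$$

Some sample has $\|\xi\|>2$ with probability at most $2nTe^{-p/128}\le1/10$.

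Couple the two runs through the same randomness. With probability at least $1/2$, the event $\mathcal E$ holds, the runs coincide, and the output has $r_N>1/2$. Apply Lemma 6(b) and average over the hidden vectors. ∎

### D. Main Proof

Rescaling arguments and values leaves $T_\epsilon$ unchanged, so assume $\ell=\epsilon=1$. Then $\Delta$ and $G$ exceed a large constant, $Z^2=\min\{H,G^2+\Delta^2\}\ge\Delta$, and

$$T_\epsilon=\frac{\Delta D}\delta+\frac pn(\Delta\zeta+\zeta^2)+\frac pn\Delta\sigma^2+\frac pn\Delta\eta^2Z^2 .$$

It suffices to prove a lower bound of the order of each summand.

Given an $L$-smooth instance, we use $L\gamma^2\tilde F_i(\cdot/(L\gamma),\xi)$ with $\gamma=2/\kappa$, translated so that it starts at $x_0$. This instance is $1$-smooth. Gradients are multiplied by $\gamma$ and gaps by $L\gamma^2$, and $\eta$ is unchanged. The conclusion of Lemma 7 becomes $\mathbb E\|\nabla f(\hat x)\|^2\ge2$.

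It is therefore enough to check the following before scaling, for a small absolute constant $c_0$:

$$
\begin{gathered}
L\cdot(\text{global gap})\le c_0\Delta,\qquad L\cdot(\text{each local gap})\le c_0H,\\
\text{each initial gradient norm}\le c_0G,\qquad \text{Assumption 4 with }c_0\sigma\text{ in place of }\sigma .
\end{gathered}\tag{17}
$$

Unless stated otherwise, take $\omega_i=\omega_i'=1$, $\tau=\nu=0$, $t_i=0$, $\|z_0\|=2R_0$, and $N=\lfloor c\Delta\rfloor$. For small $c$, these choices satisfy (17).

**Case 1: communication.** Let $d=\min\{D-1,\lfloor n/3\rfloor\}$, so that $d\ge D/5$. Take a path of $d$ relay agents. Split the other agents as evenly as possible into groups $\mathcal A$ and $\mathcal B$, each of size at least $n/5$. Attach $\mathcal A$ as leaves to the first relay and $\mathcal B$ to the last. The diameter is at most $D$.

Let $\mathcal C(u)=u$ with probability $\delta$ and $\mathcal C(u)=0$ otherwise, independently for each agent and iteration. This satisfies Assumption 2. Set

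$$\omega_i'=\frac n{|\mathcal A|}\mathbf 1_{\{i\in\mathcal A\}},\qquad \omega_i=\frac n{|\mathcal B|}\mathbf 1_{\{i\in\mathcal B\}} .$$

End a stage as soon as relays $1,\dots,d$ have had unerased transmissions in this order, at strictly increasing iterations within the stage. By (16), in stage $k$ only the oracles of $\mathcal A$ depend on $u_k$. This dependence cannot reach $\mathcal B$ before its last query of the stage. Given the erasures, the queries of $\mathcal B$ are therefore independent of $u_k$, which proves $(*)$.

The total length of the stages is a sum of $(N-1)d$ independent geometric variables with mean $1/\delta$. By Chebyshev's inequality, it is at least $(N-1)d/(2\delta)$ with probability at least $9/10$ when $N\ge41$. Lemma 7 gives the bound $c\Delta D/\delta$.

The remaining cases work on any network. They use stages of a fixed length $B$. If the stated $B$ is zero, the corresponding summand is $\mathcal O(\Delta)$ and is already covered by Case 1. To verify $(*)$, we condition on all randomness except the $k$-th columns and the samples of stage $k$. The history before stage $k$ is then fixed.

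**Case 2: heterogeneity without noise.** Take

$$\tau=c_2\min\{\zeta,\Delta\},\qquad N=\lfloor c_1\Delta/(1+\tau)\rfloor .$$

Choose $c_1$ small, and then $c_2$ small enough that $N\ge2$ and $\tau\le\sqrt n/10$. Here $L=C(1+\tau)$. Since $\tau\le c_2H$ and $\tau^2\le c_2^2H$,

$$(1+\tau)N\le c_1\Delta,\qquad (1+\tau)(N+\tau)\le(c_1+c_2+c_2^2)H .$$

Thus (17) holds.

After known terms are subtracted, agent $i$ observes $\langle a_k(z),u_k\rangle+\tau\langle a_k(z),w_{i,k}\rangle$. Lemma 5 applies with one group per agent and $\Gamma=m/\tau^2$. A stage contains $2nB$ observations, so $(*)$ holds for $B=\lfloor m\tau^2/(4n)\rfloor$. Since $\tau\ge c_2$, Lemma 7 gives the bound

$$(N-1)B\ge c\,\frac pn\,\Delta\min\{\zeta,\Delta\}.$$

This is of the required order if $\zeta\le2\Delta$.

If $\zeta>2\Delta$, then $\zeta^2\le G^2+\Delta^2$ gives $G\ge\zeta/2$. Use instead

$$\tilde f_i(x)=\tfrac12\|x\|^2-\langle x,u+\tau w_i\rangle,\qquad \tau=c\zeta,$$

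on $\mathbb R^p$, starting from $0$, with independent $u,w_i\sim\mathcal N(0,I_p/p)$. With probability at least $9/10$, all of $\|u\|$, $\|w_i\|$, and $\sqrt n\|\bar w\|$ are at most $5/4$. On this event, $L=1$ and the global gap is at most $1$. The local gaps are at most $C(1+\tau)^2$, and the initial gradient norms are at most $C(1+\tau)$. Thus (17) holds.

On the same event, a point with gradient norm below $\kappa$ lies within $1/2$ of $u$. By Lemma 5, this has probability at most $e^{-p/25}$ when $T\le p\tau^2/(4n)$. The conclusion of Lemma 7 follows by averaging. This gives the bound $cp\zeta^2/n$, which dominates $p\Delta\zeta/n$ up to a constant.

**Case 3: noise of bounded variance.** For $R\ge2R_0$, take

$$\Phi(z)=\chi(\|z\|/R)\,(z,R)\in\mathbb R^{p+1}.$$

The noise in (15) vanishes for $\|z\|\ge2R$. Its gradient has norm at most $C\nu$ and is $C\nu/R$-Lipschitz. We claim that, for all $z,z'$ and all real $\alpha,\alpha'$,

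$$
\|\alpha a_k(z)+\alpha'a_k(z')\|\le C\|\alpha\Phi(z)+\alpha'\Phi(z')\|.\tag{18}
$$

If both points have norm above $2R$, both sides vanish. Otherwise, assume by symmetry that $\|z'\|\le2R$. Put $\beta=\alpha\chi(\|z\|/R)$ and $\beta'=\alpha'\chi(\|z'\|/R)$. This cutoff equals $1$ on the support of $a_k$, so the left side of (18) is

$$
\begin{aligned}
\|\beta a_k(z)+\beta'a_k(z')\|&\le C\big(|\beta|\,\|z-z'\|+|\beta+\beta'|\big)\\
&\le C\big(\|\beta z+\beta'z'\|+(2R+1)|\beta+\beta'|\big).
\end{aligned}
$$

Since $\alpha\Phi(z)+\alpha'\Phi(z')=(\beta z+\beta'z',\,R(\beta+\beta'))$, this proves (18).

Lemma 5 now applies with one group per sample and $\Gamma=Cp/\nu^2$. Hence $(*)$ holds for $B=\lfloor cp\nu^2/n\rfloor$, and Lemma 7 gives the bound

$$
c\,Np\nu^2/n.\tag{19}
$$

Choose $\nu=c\sigma$ and $R=\max\{2R_0,\nu\}$. All samples are $C$-smooth, (17) holds, and (19) is of order $p\Delta\sigma^2/n$.

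**Case 4: noise induced by heterogeneity.** Use the noise of Case 3 with

$$R=c_1Z,\qquad \nu=\eta R,\qquad N=\lfloor c_2\Delta\rfloor .$$

Since $Z^2\ge\Delta$, choosing $c_2$ small relative to $c_1^2$ ensures $2R_0\le R$.

Choose numbers $s_i$ with $\sum_is_i=0$ and $1\le|s_i|\le2$: use pairs $(1,-1)$ and, for odd $n$, one triple $(1,1,-2)$. Set

$$t_i(z)=C_3s_iR\,[z]_1\,\chi\big(\|z\|/(2R)\big).$$

On the ball $\|z\|\le2R$, we have $\|\nabla t_i\|\ge C_3R$ and $\|\nabla\tilde f_i\|\le CR$. The noise gradient is supported in this ball and has norm at most $C\eta R$. For a large absolute constant $C_3$, it is therefore at most $\eta\|\nabla(\tilde f_i+t_i)\|$ everywhere. Assumption 4 holds even with $\sigma=0$.

Each $t_i$ is $C$-smooth, satisfies $|t_i|\le CR^2$ and $\|\nabla t_i\|\le CR$, and vanishes for $\|z\|\ge4R$. The local functions are thus $C$-smooth, and so are the samples if $\eta\le1$. We choose the starting point as follows.

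- If $G\ge\Delta$, then $Z\le2G$. Take $\|z_0\|=2R_0$. The initial gradient norms are at most $CR\le Cc_1G$, and the global gap is at most $CN$.
- If $G<\Delta$, then $Z\le2\Delta$. Take $\|z_0\|=4R$. The initial gradient norms equal $1$, and the global gap is at most $4R+CN\le C(c_1+c_2)\Delta$.

In both cases, the local gaps are at most $CR^2\le Cc_1^2H$. Hence (17) holds for small $c_1$, and (19) is of order $p\Delta\eta^2Z^2/n$.

The largest of the four bounds is at least $cT_\epsilon$, which proves Theorem 2. ∎
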